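\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\Pr{\mathbb P}
\def\Ex{\mathbb E}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\sign{{\rm sign}}
\def\ind{\mathbb I}
\def\cR{\mathcal R}
\def\cL{\mathcal L}

\title{Rank-based model selection without the linearity condition and without an identifiable index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection of relevant predictors in a high-dimensional single index model with an unknown monotone link and unknown noise. Guarantees for Lasso applied to ranks require a linearity condition on the predictors. Methods that avoid this condition usually assume that the direction of the index is identifiable. Both requirements can fail for dependent discrete predictors, such as genotypes. We construct a polynomial-time rank procedure that needs neither of them and uses no model for the distribution of the predictors. Suppose that $p_0$ of the $p$ predictors are relevant. With high probability the procedure selects no irrelevant predictor, and it selects every predictor whose coefficient exceeds a constant multiple of
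$$\sqrt{\log(np)/n}+p_0\log(np)\log^7(n)/n .$$
Up to powers of $\log n$, this threshold cannot be improved even in the Gaussian linear model. For coefficients of equal size, the true model is recovered from $p_0^{3/2}$ observations, up to logarithms. The result covers, for instance, Markov chain genotypes with Cauchy errors and an arbitrary increasing transformation of the response.
\end{abstract}

List of keywords: discrete predictors, linearity condition, model selection, ranks, single index model, sparsity

\section{Introduction}

When a data set has far more predictors than observations, one often wants to know which predictors matter without committing to a scale for the response or to a law for the errors. A standard framework for this question is the single index model
\begin{equation}\label{model}
Y_i=g(\beta'X_i,\varepsilon_i),
\end{equation}
where $X_i\in\mathbb R^p$, the link $g$ is unknown and monotone in its first argument, and the distribution of $\varepsilon_i$ is unknown. The task is to find the set
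$$T=\{1\le j\le p:\beta_j\ne0\},$$
which has at most $p_0$ elements.

Rejchel and Bogdan \cite{RB}, following \cite{ZZ09,WZ15}, studied RankLasso, that is, Lasso with the responses replaced by their ranks. They proved that its thresholded version recovers $T$ if $n\gtrsim p_0^2\log p$ and the nonzero coefficients are at least of order $\sqrt{\log p/n}$. Their argument starts from the \emph{linearity condition} of Li and Duan \cite{LD}: $\Ex(X|\beta'X)$ must be linear in $\beta'X$. This holds for elliptical distributions, and it makes the least squares target proportional to $\beta$. Related results on selection and inference rest on the same condition, or on normality \cite{NLC,EBR,Tang}. Genotypes do not satisfy it in general, and \cite{RB} treats independent genotypes by simulation only. For dependent discrete predictors RankLasso can be inconsistent, see Subsection \ref{ident}.

A second group of methods drops the linearity condition and estimates the direction of $\beta$ by a nonconvex criterion \cite{Han,Rad,HJJW,WWF}. Dai et al.\ \cite{Dai} give an efficient algorithm of this type, with error of order $\sqrt{p_0}\,n^{-1/3}$ up to logarithms. All these methods require the direction to be identifiable, which it typically is not when the predictors take finitely many values \cite{BH}. Moreover, even an optimal $l_2$ error bound guarantees detection only of coefficients larger than $\sqrt{p_0\log p/n}$. Algorithms of the Isotron type \cite{KS,KKKS,GGKS} need no identifiability, but their guarantees concern prediction. Finally, knockoffs and conditional independence tests \cite{CFJL,SP} require the conditional distributions, or conditional means, of the predictors to be known or accurately estimated.

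We show that the support can be found at the optimal threshold with none of these requirements. The main condition on the design is that no predictor is nearly a function of the others. We also assume that the regression function of the ranks is smooth. In transformation models this follows from a mild condition on the noise, whatever the link.

The procedure has two steps, and neither estimates $\beta$. The first step repeatedly regresses ranks on the predictors, with a separate intercept for each level set of the previous fit. It divides the sample into thin bins on which $\beta'X$ is almost constant. The second step tries to \emph{certify} that a given predictor is negligible, by solving a convex program for weights that balance all other predictors across the bins. The program can be infeasible, but only for a relevant predictor, so infeasibility is itself a discovery. This is what allows us to work without identifiability.

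Several ingredients are borrowed. Alternating linear fits with recalibration, and the covariance inequality behind it, come from \cite{Kalai,KS,KKKS,GGKS}. The bound for forward selection is from \cite{BCDD}. Balancing weights were introduced for linear models in \cite{ZZ14,JM}. The lower bound adapts a construction from \cite{Ren,CG}. To our knowledge, Theorem \ref{main} is the first polynomial-time selection guarantee at the optimal threshold for an unknown link and an unknown design that requires neither linearity nor identifiability.

The paper is organized as follows. Subsection \ref{assum} states the assumptions, and Subsection \ref{ident} shows what goes wrong without the linearity condition. Subsection \ref{high} describes the procedure and gives the upper and lower bounds. Subsection \ref{road} outlines the proofs, which are given in the appendix. The paper is theoretical: the constants are not optimized and no numerical study is reported.

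\section{Model selection properties of the procedure}

\subsection{Assumptions and notation}\label{assum}

We observe $3n$ independent copies of $(X,Y)$ from \eqref{model}, with $\varepsilon$ independent of $X$. Since $g$ can absorb a change of scale, we normalize $|\beta|_2\le1$. We write $X_j$ for a coordinate of the generic vector $X$, and $X_{ij}$ for its value in the $i$th observation.

\begin{assumption}\label{as1}
There are $\tau,\kappa>0$ with the following property. If $v$ is a unit vector whose support $J$ is a subset of $T$ or a single index, then
$$
\Ex\exp\big((v'X)^2/\tau^2\big)\le2,\qquad \Ex\,\Var(v'X\,|\,X_{J^c})\ge\kappa .
$$
\end{assumption}

The first inequality is the subgaussianity condition of \cite{RB}. The second replaces their cone invertibility condition. For normal predictors it holds with $\kappa$ equal to the smallest eigenvalue of the covariance matrix. Some nonlinear condition of this kind is needed: if a predictor outside $T$ is an increasing function of $\beta'X$, then $T$ is not identifiable.

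Assumption \ref{as1} holds for centred genotypes forming a Markov chain, not necessarily homogeneous, whose initial and transition probabilities are at least $q>0$. Subgaussianity follows from \cite{Samson}. For the second inequality, the even or the odd sites carry at least half of $|v|_2^2$. Given the remaining sites they are independent, with variances at least $q^2/2$. So $\kappa=q^2/4$ works.

We will use the following notation:\\
- $S=\beta'X$ is the index,\\
- $\phi_0(y)=\Ex\,\sign(y-Y)$ is the centred population rank,\\
- $u(s)=\Ex\,\phi_0(g(s,\varepsilon))$ and $m=u(S)=\Ex[\phi_0(Y)|X]$,\\
- $\eta=\kappa^2/(160\tau^4)$, $\;M=\tau\sqrt{\log(8/\eta)}$ and $K_0=\tau^2\sqrt{2/\kappa}$,\\
- $\Ex[Z;\cR]=\Ex[Z\,\ind(X\in\cR)]$ and $\Pr(\cR)=\Pr(X\in\cR)$ for $\cR\subset\mathbb R^p$,\\
- $\|z\|_n^2=n^{-1}\sum_{i=1}^n z_i^2$ and $\cL=\log(np)$.

\begin{assumption}\label{as2}
There are $L\ge1$ and $\ell>0$ such that $0\le u'\le L$, the derivative $u'$ is $L$-Lipschitz, and $u'\ge\ell$ on $[-M-2,M+2]$.
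\end{assumption}

This is where ranks help. Let $Y=g_1(\beta'X+\varepsilon)$ with any strictly increasing $g_1$, possibly discontinuous. Let $\varphi$ be the density of the difference of two independent errors. Then $u'(s)=2\Ex\varphi(s-S)$. So Assumption \ref{as2} holds whenever $\varphi$ is positive and Lipschitz, with constants depending only on $\varphi$, $\tau$ and $\kappa$. This covers Cauchy, Student, Laplace and normal errors. The assumption also holds in logistic and probit regression. We note that \cite{RB} needs no smoothness of this kind.

Throughout, $c$, $C$ and $K_1,\dots,K_4$ are positive constants depending only on $\tau,\kappa,L,\ell$. The values of $c$ and $C$ may change from line to line. The procedure uses these four parameters and the upper bound $p_0\ge1$, and nothing else about the model. Two rates appear in the results:
\begin{equation}\label{rates}
\delta=\sqrt{\frac{\cL}{n}}+\frac{p_0\cL\log^7n}{n},\qquad
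r^2=\frac{\log^5n}{n^{2/3}}+\frac{p_0\cL\log^6n}{n}.
\end{equation}
They satisfy $r^2\log n\le C\delta$.

\subsection{Identifying the support of $\beta$}\label{ident}

RankLasso estimates a vector $\theta^0$ proportional to $(\Ex XX')^{-1}\Ex[mX]$, see \cite{RB}. The next example satisfies both our assumptions, and yet $\theta^0$ does not reveal $T$.

Let $(X_1,\dots,X_4)$ take the value $x\in\{-1,1\}^4$ with probability $(1+\frac12x_1x_2x_3x_4)/16$, and let $X_5$ be an independent random sign. Then $\Ex XX'$ is the identity matrix, and Assumption \ref{as1} holds with $\kappa=1/2$. Take $\beta=(\frac12,\frac12,\frac12,0,b)$ and $Y=\beta'X+\sigma\varepsilon$, with Cauchy $\varepsilon$. For $b=0$ we have $\Ex[mX_5]=0$ and
$$
\Ex[mX_4]=\frac{u(3/2)-3u(1/2)}{8}\longrightarrow-\frac1{32}\qquad\text{as }\sigma\to0 .
$$
Fix a small $\sigma$ and then a small $b>0$. By continuity $|\theta^0_4|>|\theta^0_5|$, although $4\notin T$ and $5\in T$. So no threshold applied to $\theta^0$ gives $T$.

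The direction of $\beta$ is not identifiable here either. All $b\in(0,\frac12)$ order the values of $\beta'X$ in the same way. The corresponding indices are therefore smooth increasing functions of one another, and $g$ in \eqref{model} absorbs the difference. The results below hold for every representation $(g,\beta)$ of the data that satisfies the assumptions.

\subsection{High-dimensional scenario}\label{high}

Divide the sample into three parts of size $n$. The first part serves as a reference for ranking. Each later response is replaced by
$$
U_i=\phi(Y_i),\qquad \phi(y)=\frac1n\sum_{i'\text{ in the first part}}\sign(y-Y_{i'}).
$$
The procedure uses the responses only through these ranks.

\subsubsection{Calibration and screening}\label{step1}

Put $N=\lceil K_1\log^2n\rceil$, $k=\lceil16\tau^2p_0/\kappa\rceil$ and $h=n^{-1/3}$. Divide the second part into $2N+1$ batches of size $n_1=\lfloor n/(2N+1)\rfloor$. The procedure maintains a set $A$ of predictors, a fit $f:\mathbb R^p\to[-1,1]$ and a region $\cR\subset\mathbb R^p$. Both $f$ and $\cR$ depend on $x$ only through $x_A$. Initially $A=\emptyset$, $f=0$ and $\cR=\mathbb R^p$.

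A \emph{round} uses those observations of a new batch that lie in $\cR$. Regress $U$ on $X_A$ and on the indicators of the values of $\lfloor f(X)/h\rfloor$. Then add $k$ predictors one at a time (or all that remain, if there are fewer), each time taking the one that most reduces the residual sum of squares. Add these predictors to $A$. Replace $f$ by the final least squares fit, truncated to $[-1,1]$.

\medskip\noindent{\bf Step 1.}\\
(i) Perform $N$ rounds.\\
(ii) On a new batch, compute the empirical quantiles $q_-$ and $q_+$ of $f(X)$, of orders $\eta$ and $1-\eta$. Put $\zeta=\ell/3$ and $I=[q_--2\zeta,\;q_++2\zeta]$.\\
(iii) Perform $N$ further rounds. Before the first of them, and after each of them, replace $\cR$ by $\cR\cap\{x:f(x)\in I\}$.

\medskip
Trimming in (iii) removes the tails of the index, where $u$ is flat. In the next theorem, $\Ex$ and $\Pr$ refer to a new observation.

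\begin{theorem}\label{screen}
Suppose that Assumptions \ref{as1} and \ref{as2} hold. There are constants $K_1,c,C$ such that, if $\delta\le c$, then with probability at least $1-1/(2n)$ the output of Step 1 satisfies
$$
|A|\le Cp_0\log^2n,\qquad I\subset[u(-M-1),u(M+1)],\qquad \Pr(\cR^c)\le4\eta,
$$
$$
\Ex[(f-m)^2;\cR]\le Cr^2,\qquad |\beta_{A^c}|_2^2\le Cr^2\log n .
$$
\end{theorem}

So a nearly linear number of observations in $p_0$ suffices to capture most of the signal. However, $A$ may contain irrelevant predictors, and it may miss coefficients of order $r$, which is much larger than $\delta$. The second step deals with both problems.

\subsubsection{Elimination of irrelevant predictors}\label{step2}

Index the third part of the sample by $i=1,\dots,n$. Put $\Delta=K_2r$, and draw independent variables $\omega_i$, uniform on $[0,1]$. Assign observation $i$ to the bin
$$
B_i=\lfloor f(X_i)/\Delta+\omega_i\rfloor\quad\text{if }X_i\in\cR,\qquad B_i=*\quad\text{otherwise}.
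$$
The letter $b$ ranges over the at most $2/\Delta+3$ possible integer labels, and the relation $*\le b$ is taken to be false. Let $v_b$ be the point of $I$ nearest to $b\Delta$. Let $P_{jb}$ be the orthogonal projection of $\mathbb R^n$ onto the span of the vectors
$$
\big(\ind(B_i=b')\big)_{i\le n},\ \ b'\le b,\qquad\text{and}\qquad\big(\ind(B_i\le b)X_{il}\big)_{i\le n},\ \ l\in A\setminus\{j\}.
$$
For $z\in\mathbb R^n$ put $G_{jb}(z)=n^{-1}\sum_{i:B_i=b}z_iX_{ij}$. Consider the constraints
\begin{align}
&|z_i|\le3K_0\ \text{ for all } i,\qquad z_i=0\ \text{ if }B_i=*,\label{za}\\
&\|P_{jb}z\|_n\le K_3r\ \text{ for all } b,\label{zb}\\
&\Big|\frac1n\sum_{i:B_i\le b}z_iX_{il}\Big|\le K_3\sqrt{\cL/n}\ \text{ for all $b$ and all } l\notin A\cup\{j\},\label{zc}\\
&\sum_b\min\big\{\ell\,G_{jb}(z),\;L\,G_{jb}(z)\big\}\ge\kappa\ell/8.\label{zd}
\end{align}
These constraints are convex, and they do not involve the responses of the third part.

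\medskip\noindent{\bf Step 2.} For each $j=1,\dots,p$, search for a vector $z$ satisfying \eqref{za}--\eqref{zd}. Eliminate $j$ if such a vector is found and
$$
t_j=\frac1n\sum_{i:B_i\ne*}z_i(U_i-v_{B_i})\qquad\text{satisfies}\qquad|t_j|\le K_4\delta .
$$
Let $\hat T$ be the set of predictors that are not eliminated.

\medskip
The search needs to succeed only when the feasible set contains a cube of side $1/n$ in the coordinates with $B_i\neq *$. The ellipsoid method does this in polynomial time, so the whole procedure runs in time polynomial in $n$ and $p$. Our main result is the following.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{as1} and \ref{as2} hold. There are constants $K_1,\dots,K_4,c,C$ such that, if $\delta\le c$, then
$$
\Pr\Big(\{j:|\beta_j|\ge C\delta\}\subset\hat T\subset T\Big)\ge1-\frac1n .
$$
\end{theorem}

The theorem places no lower bound on the smallest nonzero coefficient. With such a bound, it gives exact recovery by substitution in \eqref{rates}.

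\begin{corollary}\label{exact}
Under Assumptions \ref{as1} and \ref{as2}, we have $\Pr(\hat T=T)\ge1-1/n$ in each of the following cases:\\
(a) $n\ge Cp_0^2\cL\log^{14}n$ and $\min_{j\in T}|\beta_j|\ge C\sqrt{\cL/n}$;\\
(b) $\min_{j\in T}|\beta_j|\ge a/\sqrt{p_0}$ for some $a\in(0,1]$, and $n\ge Ca^{-2}p_0^{3/2}\cL\log^7n$.
\end{corollary}

Part (a) is the conclusion of \cite[Theorem 3]{RB} without the linearity condition, at the price of logarithmic factors. Part (b) lowers the exponent of $p_0$ from $2$ to $3/2$ for coefficients of comparable size. We do not claim that $3/2$ is optimal when all nonzero coefficients are large. For normal predictors satisfying the irrepresentable condition, the exponent $1$ is attainable \cite{NLC}.

\subsubsection{Optimality of the threshold}\label{lower}

Both terms of $\delta$ are needed for a guarantee of the form given in Theorem \ref{main}. Let $\mathcal M$ be the class of models $Y=\sigma(\beta'X+\varepsilon)$ in which $\sigma>0$, $\varepsilon\sim N(0,1)$, $|\beta|_2\le1$, $|T|\le p_0$ and $X\sim N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[\frac12,\frac32]$. These models satisfy Assumptions \ref{as1} and \ref{as2} with absolute constants.

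\begin{theorem}\label{lb}
Let $2\le p_0\le p^{1/3}$ and $p_0\log p\le n$. Let $\tilde T$ be any procedure based on $n$ observations such that $\Pr(\tilde T\subset T)\ge1-a$ for all models in $\mathcal M$. Then there is a model in $\mathcal M$ for which
$$
\max_j|\beta_j|\ge\frac1{96}\Big(\sqrt{\frac{\log p}{n}}+\frac{p_0\log p}{n}\Big)\qquad\text{and}\qquad\Pr(\tilde T\ne\emptyset)\le a+o(1),
$$
where $o(1)$ depends only on $p$ and tends to zero as $p\to\infty$.
\end{theorem}

For $p\ge n$ and $p_0\le p^{1/3}$, the first term of $\delta$ is therefore optimal up to a constant, and the second up to the factor $\log^7n$. In this sense an unknown link, heavy-tailed noise and a non-identifiable index cost at most logarithms, compared with Gaussian linear regression with an unknown covariance matrix.

\subsection{Road map to proofs of main results}\label{road}

Within any bin, $m$ and $S$ are positively correlated, because $u$ is monotone. Away from the tails this correlation is nearly bounded below. A linear fit with bin intercepts thus removes a fraction of order $1/\log n$ of the current squared error, whether or not it points in the direction of $\beta$. The conditional variance bound shows that the coefficients outside $A$ are small whenever the error is small. Hence $O(p_0)$ greedy steps per round suffice. This gives Theorem \ref{screen}.

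On a bin $b$ of Step 2, Taylor's formula gives $m\approx v_b+w_b(S-s_b)$, with an error of second order. The slopes $w_b$ and the centres $s_b$ are unknown and, like $\beta$, need not be identifiable. But the slopes are positive and have bounded variation. The constraints \eqref{zb} and \eqref{zc} cancel the other predictors for all such slopes at once, while \eqref{zd} preserves the effect of $X_j$.

It remains to show that the constraints are feasible when $\beta_j=0$. Then $m$ does not depend on $X_j$, so the randomized bins hardly depend on it either. The residual of a truncated $X_j$, given the bin and all other predictors, is then a feasible point. This residual appears only in the proof and is never estimated.

\appendix
\vspace{1cm}
\noindent{\Large\bf APPENDIX}

\medskip
In Sections \ref{appA} and \ref{appB} we take the constant in the condition $\delta\le c$ as small as needed. In particular, $n$ is large and $r^2\log n$ is small. If $\Ex\exp(Z^2/\tau^2)\le2$, then $\Ex Z^2\le\tau^2$ and $\Ex Z^4\le2\tau^4$. For $n'$ independent copies of such a $Z$, Markov's inequality gives
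\begin{equation}\label{chern}
\Pr\Big(\frac1{n'}\sum_{i\le n'}Z_i^2>2\tau^2\Big)\le2^{n'}e^{-2n'}\le e^{-n'}.
\end{equation}
Also, $\Pr(|S|>M)\le\eta/4$.

By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, $\sup|\phi-\phi_0|\le2\sqrt{\log n/n}$ with probability at least $1-2n^{-2}$. We fix a first part of the sample with this property. The remaining pairs $(X_i,U_i)$ are then i.i.d., $|U_i|\le1$, and $\tilde m=\Ex[U|X]$ satisfies
\begin{equation}\label{mt}
|\tilde m-m|\le2\sqrt{\log n/n}.
\end{equation}

\section{Results from Subsection \ref{step1}}\label{appA}

We start with four auxiliary results. The first is essentially \cite[Theorem 2.3]{BCDD}.

\begin{lemma}\label{greedy}
In a Euclidean space, let $\rho_t$ be the residual of $y$ after $t$ steps of forward selection among vectors $x_j$, started from a subspace $\mathcal H$. Let $y^*=y_0+\sum_j\theta_jx_j$, where $y_0\in\mathcal H$ and $\|x_j\|\le\sigma$ whenever $\theta_j\ne0$. Then
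$$\|\rho_k\|^2\le\|y-y^*\|^2+4\sigma^2|\theta|_1^2/k .$$
\end{lemma}

\begin{proof}
The sequence $a_t=\|\rho_t\|^2-\|y-y^*\|^2$ is nonincreasing, so we may assume that $a_k>0$. We have
$$\langle\rho_t,y^*\rangle=\|\rho_t\|^2-\langle\rho_t,y-y^*\rangle\ge a_t/2 .$$
Since $\rho_t\perp\mathcal H$, some $j$ with $\theta_j\neq0$ has $|\langle\rho_t,x_j\rangle|\ge a_t/(2|\theta|_1)$. Hence $a_{t+1}\le a_t-a_t^2/(4\sigma^2|\theta|_1^2)$. It follows that $1/a_{t+1}\ge1/a_t+1/(4\sigma^2|\theta|_1^2)$, and we sum over $t$.
\end{proof}

The second result is \cite[Theorem 11.4]{GKKW}, combined with the covering bounds for truncated linear spaces in \cite[Theorems 9.4 and 9.5]{GKKW}.

\begin{lemma}\label{unif}
Let $(X_i,U_i)$, $i\le n_1\le n$, be i.i.d.\ with $|U_i|\le1$ and regression function $\tilde m$. Let $\mathcal F$ be a union of $Q$ linear spaces of functions, each of dimension at most $d$, with all functions truncated to $[-1,1]$. Let $1/n\le\nu\le1/2$. With probability at least $1-n^{-2}$, every $f\in\mathcal F$ satisfies
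$$
(1-\nu)\Ex(f-\tilde m)^2\le\frac1{n_1}\sum_i\big[(U_i-f(X_i))^2-(U_i-\tilde m(X_i))^2\big]+\frac{C(d\log n+\log Q)}{\nu n_1}.
$$
\end{lemma}

\begin{lemma}\label{bern}
Let $(Z_i,\xi_i)$, $i\le n'\le n$, be i.i.d.\ with $\Ex\exp(Z^2/C)\le2$, $|\xi|\le2$ and $\Ex[\xi|Z]=0$. Let $0<\nu\le1$. With probability at least $1-3n^{-2}$,
$$
\frac1{n'}\sum_i(Z_i^2-2\xi_iZ_i)\le(1+\nu)\Ex Z^2+\frac{C\log^2n}{\nu n'} .
$$
\end{lemma}

\begin{proof}
With probability at least $1-2n^{-2}$, all $Z_i^2$ are at most $3C\log n$. Replace by zero each summand for which this fails. The new summands are bounded by $C\log n$, have mean at most $\Ex Z^2$, and have variance at most $C\log n\,\Ex Z^2$. Now apply Bernstein's inequality and $2ab\le\nu a^2+b^2/\nu$.
\end{proof}

\begin{lemma}\label{geom}
(a) Let the region $\cR$ and the variable $Z$ be determined by $X_A$, and let $\Pr(\cR^c)\le4\eta$. Then
$$\Ex[(S-Z)^2;\cR]\ge\kappa|\beta_{A^c}|_2^2/2 .$$
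(b) Let $\chi:[u(-M-1),u(M+1)]\to[-M-1,M+1]$ be the inverse of $u$. There is a constant $C_0\ge1$ such that, for every region $\cR$ and every random variable $v$ that lies in the domain of $\chi$ when $X\in\cR$,
$$
\Ex[(S-\chi(v))^2;\cR]\le C_0\log n\,\big(\Ex[(m-v)^2;\cR]+n^{-2}\big).
$$
\end{lemma}

\begin{proof}
(a) Put $S_1=\beta_{A^c}'X_{A^c}$. The left-hand side is at least
$$
\Ex[\Var(S_1|X_A);\cR]\ge\Ex\Var(S_1|X_A)-\Ex[S_1^2;\cR^c]\ge\big(\kappa-\tau^2\sqrt{8\eta}\big)|\beta_{A^c}|_2^2 .
$$
Here we used the Schwarz inequality and Assumption \ref{as1} with $J=T\setminus A$, noting that $A\subset J^c$. Finally, $\tau^2\sqrt{8\eta}\le\kappa/2$.

(b) By monotonicity and Assumption \ref{as2}, $|m-v|\ge\ell\min\{1,|S-\chi(v)|\}$. On the event $|S|\le\tau\sqrt{6\log n}$ this gives $(S-\chi(v))^2\le C\log n\,(m-v)^2$. The complementary event has probability at most $2n^{-6}$, so by the Schwarz inequality it contributes at most $Cn^{-2}$.
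\end{proof}

From now on we fix
$$
\gamma=\frac1{2L^2C_0\log n},\qquad\nu=\frac\gamma{14},\qquad K_1=4L^2C_0,\qquad e_n=\frac{r^2}{\log n}.
$$
Then $(1-\gamma/2)^N\le1/n$ and $1/(\nu n_1)\le C\log^3n/n$.

The next lemma describes one round, conditionally on the earlier batches. Let $B=\lfloor f(X)/h\rfloor$. Let $\bar m$ and $\bar S$ be the conditional means of $m$ and $S$ given $B$ and $\ind(X\in\cR)$. Put
$$
V=\Ex[(m-\bar m)^2;\cR],\qquad W=\Ex[(S-\bar S)^2;\cR].
$$
Note that $V\le\min\{1,L^2W\}$ and $W\le\tau^2$. If $W=0$, we read $V^2/W$ and $V/W$ as zero.

\begin{lemma}\label{round}
Suppose that $\Pr(\cR^c)\le4\eta$ and $|A|\le2Nk$ at the start of a round. With probability at least $1-5n^{-2}$, the new fit $f^+$ satisfies
$$
\Ex[(f^+-m)^2;\cR]\le(1+5\nu)\Big(V-\frac{V^2}{2L^2W}\Big)+Ce_n .
$$
\end{lemma}

\begin{proof}
In this proof all functions, as well as $U$, are multiplied by $\ind(X\in\cR)$, and $\|\cdot\|$ is the $L^2(\Pr)$ norm. Since $u$ is nondecreasing and $L$-Lipschitz,
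$$(u(s)-u(s'))(s-s')\ge(u(s)-u(s'))^2/L .$$
Applying this to two independent draws from the same bin gives $\Ex[(m-\bar m)(S-\bar S)]\ge V/L$. Put
$$\alpha=\frac{V}{2LW}\le\frac L2,\qquad f^*=\bar m+\alpha(S-\bar S).$$
Then $\|f^*-m\|^2\le V-2\alpha V/L+\alpha^2W$.

The function $f^*$ is the sum of an element of the starting regression space and $\alpha\sum_{j\in T\setminus A}\beta_jX_j$. By Lemma \ref{geom}(a), $|\beta_{A^c}|_1^2\le2p_0W/\kappa$. By \eqref{chern}, outside an event of probability $p_0e^{-n_1}\le n^{-2}$, all $X_j$ with $j\in T$ have squared empirical norm at most $2\tau^2$. Truncating a fit to $[-1,1]$ cannot increase its empirical risk. Write $\hat{\mathcal E}(\cdot)$ for the empirical risk minus that of $\tilde m$. Lemma \ref{greedy} and the choice of $k$ give
$$
\hat{\mathcal E}(f^+)\le\hat{\mathcal E}(f^*)+\frac{16\tau^2p_0\alpha^2W}{\kappa k}\le\hat{\mathcal E}(f^*)+\alpha^2W .
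$$

Apply Lemma \ref{bern} with $Z=f^*-\tilde m$ and $\xi=U-\tilde m$. The variable $Z$ is subgaussian, because $S$ is, and so is $\bar S$ by Jensen's inequality. We obtain
$$\hat{\mathcal E}(f^*)\le(1+\nu)\|f^*-\tilde m\|^2+Ce_n .$$
Next apply Lemma \ref{unif} with $Q\le p^k$ and $d\le C(n^{1/3}+p_0\log^2n)$. Its remainder is at most
$$
C\,\frac{\log^3n}{n}\big(n^{1/3}\log n+p_0\log^3n+p_0\log p\big)\le Ce_n,
$$
so $(1-\nu)\|f^+-\tilde m\|^2\le\hat{\mathcal E}(f^+)+Ce_n$.

By \eqref{mt}, passing between $m$ and $\tilde m$ in a squared norm costs a factor $1+\nu$ and an additive term $Ce_n$. Altogether,
$$
\|f^+-m\|^2\le\frac{(1+\nu)^3}{1-\nu}\Big(V-\frac{2\alpha V}{L}+2\alpha^2W\Big)+Ce_n .
$$
The bracket equals $V-V^2/(2L^2W)\ge0$. The factor in front of it is at most $1+5\nu$, because $\nu\le1/20$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{screen}]
We work on the event where the conclusion of Lemma \ref{round} holds in every round that meets its hypotheses, and where the DKW bound used in (ii) holds. Together with \eqref{mt}, this event has probability at least $1-CNn^{-2}\ge1-1/(2n)$. Clearly $|A|\le2Nk\le Cp_0\log^2n$. Let $f_t$ be the fit after $t$ rounds. We will use the elementary inequality
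\begin{equation}\label{grid}
(m-v)^2\le(1+\nu)(m-f)^2+2h^2/\nu\qquad\text{whenever }|v-f|\le h,
\end{equation}
together with $h^2/\nu\le Ce_n$.

\emph{Part (i).} Let $V_t$ be the value of $V$ for the bins of $f_t$. Lemma \ref{round}, the bound $W\le\tau^2$, and \eqref{grid} with $v=h\lfloor f_{t+1}/h\rfloor$ give
$$
V_{t+1}\le V_t-\frac{V_t^2}{2L^2\tau^2}+\lambda,\qquad\lambda=\frac C{\log n}.
$$
If $V_t\ge2L\tau\sqrt\lambda$, then $V_{t+1}\le V_t-\lambda$. Otherwise $V_{t+1}\le2L\tau\sqrt\lambda+\lambda$. Since $V_0\le1$ and $N\ge1/\lambda+2$, we get $V_{N-1}\le C(\log n)^{-1/2}$. Lemma \ref{round} then yields
\begin{equation}\label{burn}
\Ex(f_N-m)^2\le C(\log n)^{-1/2}.
\end{equation}

\emph{Part (ii).} By \eqref{burn}, $\Pr(|f_N-m|>\zeta)\le\eta/4$. By the DKW inequality, outside an event of probability $n^{-2}$ we have
$$\Pr(f_N\ge q_+)\ge3\eta/4,\qquad\Pr(f_N>q_+)\le5\eta/4,$$
and likewise for $q_-$. If $q_+>u(M)+\zeta$, then $\Pr(f_N\ge q_+)\le\Pr(S>M)+\eta/4\le\eta/2$, which is a contradiction. Thus
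$$q_++2\zeta\le u(M)+\ell\le u(M+1).$$
The lower endpoint is treated in the same way, which proves the inclusion for $I$. Moreover, the smaller interval $I_0=[q_--\zeta,q_++\zeta]$ satisfies $\Pr(m\notin I_0)\le5\eta/2+\eta/4\le3\eta$.

\emph{Part (iii).} For $t\ge N$, let $\cR_t$ be the region after trimming with $f_t$. Put
$$D_t=\Ex[(f_t-m)^2;\cR_t],\qquad\pi_t=\Pr(X\notin\cR_t,\ m\in I_0).$$
We prove by induction that $\pi_t\le\eta$, which implies $\Pr(\cR_t^c)\le4\eta$. If a point with $m\in I_0$ is removed by the fit $f_t$, then $|f_t-m|>\zeta$ at that point. So \eqref{burn} gives $D_N+\zeta^2\pi_N\le C(\log n)^{-1/2}$, and in particular $\pi_N\le\eta$.

Suppose that $\pi_t\le\eta$. Let $v$ be the point of $I$ nearest to $h\lfloor f_t/h\rfloor$. It is constant on each bin, and $|v-f_t|\le h$ on $\cR_t$. Put $D'=\Ex[(m-v)^2;\cR_t]+n^{-2}$. Then $V\le D'$, and $W\le C_0D'\log n$ by Lemma \ref{geom}(b). The function $x\mapsto x-\gamma x^2/D'$ is increasing on $[0,D']$. Hence
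$$
V-\frac{V^2}{2L^2W}\le V-\frac{\gamma V^2}{D'}\le(1-\gamma)D'.
$$
By \eqref{grid}, $D'\le(1+\nu)D_t+Ce_n$. Also $(1+5\nu)(1+\nu)(1-\gamma)\le1-\gamma/2$. Lemma \ref{round} therefore gives
\begin{equation}\label{rec}
D_{t+1}+\zeta^2(\pi_{t+1}-\pi_t)\le\Ex[(f_{t+1}-m)^2;\cR_t]\le(1-\gamma/2)D_t+Ce_n .
\end{equation}
Summing these inequalities, we obtain
$$\zeta^2\pi_{t+1}\le C(\log n)^{-1/2}+CNe_n\le C(\log n)^{-1/2}+C\delta\le\zeta^2\eta .$$
This completes the induction.

Iterating \eqref{rec} gives $D_{2N}\le4/n+Ce_n/\gamma\le Cr^2$. Finally, Lemma \ref{geom}(a) with $Z=\chi(f)$ on $\cR$, followed by Lemma \ref{geom}(b), gives $|\beta_{A^c}|_2^2\le Cr^2\log n$.
\end{proof}

\section{Results from Subsection \ref{step2}}\label{appB}

Fix the first two parts of the sample so that \eqref{mt} and the conclusions of Theorem \ref{screen} hold. Choose $K_2\ge1$ so large that
\begin{equation}\label{K2}
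\Ex[|f-m|;\cR]\le\eta\Delta .
\end{equation}
Since $r\ge n^{-1/3}$, we have
\begin{equation}\label{dim}
|A|+2/\Delta+3+\cL\le Cnr^2 .
\end{equation}
By \eqref{chern}, outside an event of probability $pe^{-n}\le n^{-2}$, every column of the third part of the design has squared empirical norm at most $2\tau^2$. We use this bound in both lemmas below.

\begin{lemma}\label{feas}
There is a constant $K_3$ such that, with probability at least $1-Cn^{-2}$, the search in Step 2 succeeds for every $j\notin T$.
\end{lemma}

\begin{proof}
Fix $j\notin T$, and let $\psi$ denote truncation to $[-K_0,K_0]$. For a generic observation, let $\mathcal G$ be the $\sigma$-field generated by $X_{-j}$, $\omega$ and $B$, where $X_{-j}$ collects all predictors except $X_j$. Write $\Ex[\psi(X_j)|\mathcal G]=\mu(X_{-j},\omega,B)$, with $|\mu|\le K_0$ everywhere. Put
$$
z^*=\big(\psi(X_j)-\mu(X_{-j},\omega,B)\big)\,\ind(B\ne*).
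$$
Then $|z^*|\le2K_0$ and $\Ex[z^*|\mathcal G]=0$.

We first show that $\Ex(z^*)^2\ge\kappa/4$. Since $(|x|-K_0)_+\le x^2/(4K_0)$, we have
$$\Ex(X_j-\psi(X_j))^2\le\frac{2\tau^4}{16K_0^2}=\frac\kappa{16}.$$
By Assumption \ref{as1} and the triangle inequality, $\Ex\Var(\psi(X_j)|X_{-j})\ge9\kappa/16$.

Put $B^0=\lfloor m/\Delta+\omega\rfloor$. Because $\beta_j=0$, this is a function of $(X_{-j},\omega)$. For real $x$ and $y$ we have $\Pr(\lfloor x+\omega\rfloor\ne\lfloor y+\omega\rfloor)\le|x-y|$. So \eqref{K2} gives $\Pr(B\ne B^0)\le\Pr(\cR^c)+\eta\le5\eta$. Since $\omega$ is independent of $X$,
$$
\Ex(z^*)^2\ge\Ex\big(\psi(X_j)-\mu(X_{-j},\omega,B^0)\big)^2-4K_0^2\Pr(B\ne B^0)\ge\frac{9\kappa}{16}-\frac\kappa4\ge\frac\kappa4 .
$$

We now check the constraints for the vector $(z_1^*,\dots,z_n^*)$. Condition on the $\sigma$-fields $\mathcal G$ of all $n$ observations. The $z_i^*$ are then independent, centred and bounded, while the projections $P_{jb}$ and the columns $l\neq j$ are fixed. Hoeffding's inequality gives \eqref{zc} with some constant in place of $K_3$, each inequality failing with probability at most $(np)^{-4}$.

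The unit sphere in the range of $P_{jb}$ has a $\frac12$-net with at most $5^d$ points, where $d\le|A|+2/\Delta+3$. Hoeffding's inequality on this net and \eqref{dim} give
$$\|P_{jb}z^*\|_n\le C\sqrt{(d+\cL)/n}\le Cr,$$
again with failure probability at most $(np)^{-4}$.

The left-hand side of \eqref{zd} is the minimum of $n^{-1}\sum_iz_iw_{B_i}X_{ij}$ over all sequences $(w_b)$ with values in $\{\ell,L\}$. Since $\psi$ is nondecreasing and $1$-Lipschitz,
$$\Cov(\psi(X_j),X_j|\mathcal G)\ge\Var(\psi(X_j)|\mathcal G).$$
So for each such sequence, $\Ex[z^*w_BX_j]\ge\ell\,\Ex(z^*)^2\ge\kappa\ell/4$. The summands are i.i.d.\ and subgaussian, and there are at most $2^{2/\Delta+3}$ sequences. With probability at least $1-(np)^{-4}$, all these averages are therefore at least
$$\kappa\ell/4-C\sqrt{(1/\Delta+\cL)/n}\ge\kappa\ell/4-Cr\ge3\kappa\ell/16 .$$

Take a union bound over $j$, $l$ and $b$, and let $K_3$ be twice the largest constant obtained for \eqref{zb} and \eqref{zc}. Changing each coordinate of $z^*$ by at most $1/n$ changes the left-hand sides of \eqref{za}--\eqref{zd} by at most $C/n$. So the feasible set contains the required cube.
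\end{proof}

\begin{lemma}\label{expand}
With probability at least $1-Cn^{-2}$, the following holds for every $j$ for which the search succeeds. There is $\Gamma_j\ge\kappa\ell/8$ such that
$$|t_j-\Gamma_j\beta_j|\le C\delta+Cr|\beta_j| .$$
\end{lemma}

\begin{proof}
All sums and empirical norms below are restricted to observations with $B_i\ne*$. Put $s_b=\chi(v_b)$ and $w_b=u'(s_b)\in[\ell,L]$. The sequence $s_b$ is nondecreasing and lies in $[-M-1,M+1]$. Summation by parts therefore gives
\begin{equation}\label{abel}
w_{B_i}=\sum_bc_b\,\ind(B_i\le b),\qquad\sum_b|c_b|\le L(2M+3).
\end{equation}

On $\cR$ we have $f\in I$, so $|v_B-f|\le\Delta$. Theorem \ref{screen} and Lemma \ref{geom}(b) give $\Ex[(S-s_B)^2;\cR]\le Cr^2\log n$. By Lemma \ref{bern} with $\xi=0$, and by \eqref{chern}, with probability at least $1-4n^{-2}$ we have
\begin{equation}\label{small}
\|S-s_B\|_n^2\le Cr^2\log n,\qquad\|\beta_{A^c}'X_{A^c}\|_n^2\le Cr^2\log n .
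\end{equation}

By Taylor's formula,
$$m_i=v_{B_i}+w_{B_i}(S_i-s_{B_i})+\rho_i,\qquad|\rho_i|\le\tfrac L2(S_i-s_{B_i})^2 .$$
Put $y_i=\sum_{l\in A\setminus\{j\}}\beta_lX_{il}-s_{B_i}$ and $\Gamma_j=\sum_bw_bG_{jb}(z)$. By \eqref{zd}, $\Gamma_j\ge\kappa\ell/8$. Moreover,
\begin{align*}
t_j-\Gamma_j\beta_j={}&\frac1n\sum_iz_i(U_i-m_i)+\frac1n\sum_iz_i\rho_i\\
&+\frac1n\sum_iz_iw_{B_i}y_i+\sum_{l\notin A\cup\{j\}}\beta_l\,\frac1n\sum_iz_iw_{B_i}X_{il}.
\end{align*}
We bound the four terms in turn.

The vector $z$ is determined by the predictors and the variables $\omega_i$. Conditionally on these, Hoeffding's inequality, \eqref{za} and \eqref{mt} bound the first term by $C\sqrt{\cL/n}$. This holds for all $j$ at once with probability at least $1-n^{-2}$.

By \eqref{za} and \eqref{small}, the second term is at most $Cr^2\log n$ in absolute value.

For the third term, note that the vector $(\ind(B_i\le b)y_i)_i$ lies in the range of $P_{jb}$. So \eqref{zb} and \eqref{abel} bound this term by $Cr\|y\|_n$. Since
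$$y=(S-s_B)-\beta_{A^c}'X_{A^c}-\beta_jX_j\ind(j\in A),$$
the bounds \eqref{small} give $\|y\|_n\le C(r\sqrt{\log n}+|\beta_j|)$.

By \eqref{zc}, \eqref{abel} and Theorem \ref{screen}, the fourth term is at most
$$
C\sqrt{\cL/n}\;|\beta_{A^c}|_1\le C\sqrt{p_0\cL/n}\;r\sqrt{\log n}\le Cr^2
$$
in absolute value. It remains to recall that $r^2\log n\le C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The events used above hold together with probability at least $1-1/(2n)-Cn^{-2}\ge1-1/n$. Let $K_4$ be the constant $C$ of Lemma \ref{expand}.

If $j\notin T$, then the search succeeds by Lemma \ref{feas}, and $|t_j|\le K_4\delta$ by Lemma \ref{expand}. So $j$ is eliminated, and $\hat T\subset T$.

Conversely, suppose that $j$ is eliminated. Then the search succeeded and $|t_j|\le K_4\delta$. Lemma \ref{expand} gives
$$(\kappa\ell/8-K_4r)|\beta_j|\le2K_4\delta .$$
Since $K_4r\le\kappa\ell/16$, we conclude that $|\beta_j|\le32K_4\delta/(\kappa\ell)$.
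\end{proof}

\section{Results from Subsection \ref{lower}}

\begin{proof}[Proof of Theorem \ref{lb}]
Under $P_0$, let $(Y,X)$ be standard normal in $\mathbb R^{p+1}$. Then $T=\emptyset$, so $P_0(\tilde T\ne\emptyset)\le a$.

Put $k=p_0-1$ and $\rho^2=\log p/(24n)$. Let $v\in\mathbb R^{p-1}$ have $k$ entries equal to $\rho$, at uniformly random positions, and zeros elsewhere. Then $t=|v|_2^2=k\rho^2\le1/8$. Under $P_v$, let $(Y,X_1,X_{-1})$ be centred normal with covariance matrix ${\rm Id}+E_v$, where
$$E_v=\bar e\bar v'+\bar v\bar e',\qquad\bar e=(1,1,0,\dots,0)',\qquad\bar v=(0,0,v')'.$$
The covariance matrix of $X$ has its eigenvalues in $[1-\sqrt t,1+\sqrt t]$. The regression of $Y$ on $X$ has coefficient vector $(-t,v')'/(1-t)$ and residual variance $\sigma^2=1-t/(1-t)\in[6/7,1]$. Dividing the coefficients by $\sigma$, we see that $P_v\in\mathcal M$ and
$$
\max_j|\beta_j|\ge\max\{\rho,k\rho^2\}\ge\frac1{96}\Big(\sqrt{\frac{\log p}n}+\frac{p_0\log p}n\Big).
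$$

Let $\tilde v$ be an independent copy of $v$. The matrices $E_v$ and $E_{\tilde v}$ have operator norm at most $1/2$. A Gaussian integral therefore gives, for one observation,
$$
\int\frac{dP_v\,dP_{\tilde v}}{dP_0}=\det({\rm Id}-E_vE_{\tilde v})^{-1/2}=(1-2v'\tilde v)^{-1}\le\exp(4v'\tilde v).
$$
Here $v'\tilde v=\rho^2H$, where $H$ is hypergeometric. By \cite[Theorem 4]{Hoe}, the moment generating function of $H$ is at most that of the binomial law with parameters $k$ and $k/(p-1)$. Let $\bar P$ be the average over $v$ of the $n$-fold products of $P_v$. Then
$$
1+\chi^2(\bar P,P_0^{\otimes n})\le\Ex\exp(4n\rho^2H)\le\exp\Big(\frac{k^2p^{1/6}}{p-1}\Big)\le\exp(2p^{-1/6}).
$$
So the total variation distance between $\bar P$ and $P_0^{\otimes n}$ is $o(1)$. Hence $\bar P(\tilde T\ne\emptyset)\le a+o(1)$, and the same bound holds for at least one $v$.
\end{proof}

\end{document}
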